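\documentclass[10pt]{article}
\usepackage{times,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newcommand{\A}{\mathcal A}
\newcommand{\K}{\mathcal K}
\newcommand{\M}{\mathcal M}
\newcommand{\G}{\mathcal G}
\newcommand{\I}{\mathcal I}
\newcommand{\CC}{\mathbb C}
\newcommand{\RR}{\mathbb R}
\newcommand{\QQ}{\mathbb Q}
\newcommand{\ZZ}{\mathbb Z}
\newcommand{\DD}{\mathbb D}
\newcommand{\TT}{\mathbb T}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{im}

\begin{document}
\begin{center}
\textbf{\Large The Conditioning of Parameterizations of Stabilizing\\[2pt]
Controllers for Multidimensional Systems}
\end{center}
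\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\section{Introduction}
This paper deals with the cost of describing all stabilizing controllers
by few parameters. We use the factorization approach~\cite{Vid} over the
ring $\A$ of structurally stable transfer functions in $\nu$ variables.
Plants are strictly causal and have $m$ inputs and $n$ outputs.

The Youla-Ku\v{c}era parameterization has $mn$ parameters and starts from
coprime factorizations. Mori~\cite{Mori} gave a parameterization which
starts from a single stabilizing controller and has $(m+n)^2$ parameters.
He applied it to multidimensional systems and, with implementation in
mind, asked how many parameters are really needed. The number was reduced
in~\cite{Mori2}, and Quadrat~\cite{Q2} characterized the set of
parameters. Over $\A$ the bare count is settled. Every stabilizable plant
has a doubly coprime factorization (Quadrat~\cite{Q1}, building on results
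such as~\cite{BST}), so $mn$ parameters suffice; see the
survey~\cite{BtH}. When $\nu=1$ the reduction costs nothing, because
normalized coprime factorizations make the Youla-Ku\v{c}era
parameterization an isometry.

We show that for $\nu\ge2$ the reduction can destroy the conditioning,
however it is carried out. We consider parameterizations which are affine
over $\A$ in the closed-loop matrix, and their condition numbers in the
supremum norm. Suppose that the plant has a controller for which the
closed-loop projection (\ref{E:Pi}) below has norm at most $\gamma$ on the
polydisc of radius $1+\delta$. Let $\K_k(\gamma,\delta)$ be the best
condition number attainable with $k$ parameters, in the worst case over
these plants. Mori's parameterization has condition number at most
$\gamma^2$ for all $\nu$ and $\delta$. Our main result is that, for every
fixed $\gamma>1$ and all small $\delta$,
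\begin{equation}\label{E:main}
 \K_{mn+j-1}(\gamma,\delta)\ \ge\
 \exp\bigl(c\,(\log 1/\delta)^{1/j}\bigr)
 \qquad\text{if } 1\le j\le mn \text{ and } \nu\ge 2j .
\end{equation}
The plants which show this have degree $d=O(\log^2 1/\delta)$, so the
bound is also $\exp(c'd^{1/(2j)})$ in terms of the degree. We complement
(\ref{E:main}) by upper bounds and obtain three sharp statements.
\begin{itemize}
\item[(i)] For fixed $\gamma>1$ and $\nu\ge2$, the worst-case condition
number of the best Youla-Ku\v{c}era parameterization is
$\delta^{-\Theta(1)}$ as $\delta\to0$.
\item[(ii)] For fixed $\gamma>1$ and $\nu\ge2mn$, the least number of
parameters which allows a bound independent of $\delta$ is $2mn$, although
each single plant needs only $mn$.
\item[(iii)] For $m=n=1$ and $\nu=2$ we have
$\K_1(\gamma,\delta)=\delta^{-\Theta(\log\gamma)}$, uniformly for
$\gamma\ge2$ and small $\delta$.
\end{itemize}
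We do not prove that the exponent $1/j$ is optimal when $j\ge2$.

We know of no earlier lower bound which relates the conditioning to the
number of parameters. The numerical comparison of parameterizations
in~\cite{ZFKL} concerns $\nu=1$ and residuals in equality constraints. The
existence of factorizations over Banach algebras is studied qualitatively
in~\cite{BS}. The corona counterexamples on the bidisc in~\cite{Cor} are
pairs whose Bezout equation has no bounded solution. Our plants, in
contrast, come with controllers whose robustness margin $1/\gamma$ is as
near to its largest possible value $1$ as we please.

The idea of the proof is the following. In logarithmic coordinates the
polydisc contains a thickened real cube of side $R\asymp\log1/\delta$. We
build a closed loop which is nearly periodic there and carries a nonzero
characteristic number in each period. The total is of the order of the
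volume $R^{2j}$. A parameterization with $mn+j-1$ parameters and condition
number $\kappa$ turns this total into a boundary term of order at most
$R^{2j-1}(1+\log\kappa)^j$. Several ingredients are borrowed. Counting
generators by characteristic classes goes back to Swan~\cite{Swan}, and
comparing volume with boundary is familiar from~\cite{BW}. The boundary
term is estimated by the method of Chern, Levine and Nirenberg~\cite{CLN}.
Other sources are named where they are used.

Section~\ref{S:Pre} formulates the problem and collects known results.
Section~\ref{S:Gr} relates parameterizations to a bundle over the
Grassmannian. Section~\ref{S:Main}, the central one, proves
(\ref{E:main}), (i) and (ii). The scalar two-dimensional case (iii) is
worked out in \S\,\ref{S:Ex}.

\section{Preliminaries}\label{S:Pre}
\subsection{Notations}
\paragraph{Rings}
Let $\DD_\rho$ be the closed polydisc of radius $\rho$ in $\CC^\nu$, and
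$\TT$ the unit torus. The ring $\A$ consists of the real rational
functions whose reduced denominator has no zero in $\DD_1$. A transfer
matrix is \emph{strictly causal} if its entries are regular and zero at
the origin. The \emph{degree} of a rational function is the larger of the
total degrees of its reduced numerator and denominator.

\paragraph{Matrices}
We write $E$ and $O$ for identity and zero matrices, $|X|$ for the
Euclidean (Frobenius) norm, and $\|X\|$ for the spectral norm. For $X$
over $\A$ we put $|X|_\infty=\max_{\DD_1}|X(z)|$. Recall that
$\|E-\Pi\|=\|\Pi\|\ge1$ for an idempotent $\Pi\ne O,E$. We set
$J=\mathrm{diag}(-E_n,E_m)$ and $\Pi_0=\mathrm{diag}(O_n,E_m)$.

\paragraph{Constants and Forms}
Throughout, $r=mn$, $0<\delta\le1/2$ and $L=\log1/\delta$. We put
$dd^c=\frac{i}{2\pi}\partial\bar\partial$, so that the Fubini-Study form
$dd^c\log|\cdot|^2$ represents the hyperplane class.

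\subsection{Conditioning Problem}
A controller $C$ \emph{stabilizes} the $n\times m$ plant $P$ if
\[
 H(P,C)=\begin{bmatrix}E_n&P\\-C&E_m\end{bmatrix}^{-1}
\]
exists and is over $\A$. Let $\mathcal H(P)$ be the set of these
closed-loop matrices.

\begin{definition}
A \emph{loop} is a strictly causal plant $P$ together with a stabilizing
controller $C_0$. With $H_0=H(P,C_0)$, its \emph{projection} is the
idempotent of rank $m$
\begin{equation}\label{E:Pi}
 \Pi=\begin{bmatrix}P\\E_m\end{bmatrix}(E_m+C_0P)^{-1}
     \begin{bmatrix}C_0&E_m\end{bmatrix}
    =J\bigl(H_0-(E-\Pi_0)\bigr).
\end{equation}
The loop belongs to $\Sigma(\gamma,\delta)$ if $\Pi$ has no pole in
$\DD_{1+\delta}$ and $\|\Pi\|\le\gamma$ there.
\end{definition}

Every idempotent $\Pi$ over $\A$ with $\Pi(0)=\Pi_0$ is the projection of
a loop. Indeed, in block form, $P=\Pi_{12}\Pi_{22}^{-1}$ and
$C_0=\Pi_{22}^{-1}\Pi_{21}$ are strictly causal. Since $\Pi$ has rank $m$
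we have $\Pi_{11}=P\Pi_{22}C_0$, and $\Pi^2=\Pi$ gives
$(E_m+C_0P)\Pi_{22}=E_m$.

\begin{definition}
A \emph{parameterization with $k$ parameters} is a map
$\Phi(q)=\sum_{i=1}^kq_iX_i$, with matrices $X_i$ over $\A$, such that
$\mathcal H(P)=H_0+J\Phi(\A^k)$. Its \emph{condition number} is
$\kappa(\Phi)=\alpha\beta$, where
\[
 \alpha=\sup_{q\ne0}\frac{|\Phi(q)|_\infty}{|q|_\infty},\qquad
 \beta=\sup_{O\ne X\in\Phi(\A^k)}\ \inf_{\Phi(q)=X}
        \frac{|q|_\infty}{|X|_\infty}.
\]
Let $\kappa_k(P)$ be the infimum of $\kappa(\Phi)$ over all such $\Phi$,
or $\infty$ if there is none. Let $\K_k(\gamma,\delta)$ be the supremum of
$\kappa_k(P)$ over $\Sigma(\gamma,\delta)$.
\end{definition}

Thus $\beta$ measures how large a parameter a given change of the closed
loop requires, and $\alpha$ measures how much an error in the parameter is
amplified. The number $\kappa_k(P)$ does not depend on $C_0$ and does not
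increase with $k$.

\subsection{Previous Results}
\begin{theorem}[Mori {\cite[\S\,4.2]{Mori}}]
The set $\mathcal H(P)$ consists of the nonsingular matrices among
$\Omega(Q)=\bigl(H_0-(E-\Pi_0)\bigr)Q(H_0-\Pi_0)+H_0$, where $Q$ runs over
the square matrices of size $m+n$ over $\A$.
\end{theorem}

In our notation $\Omega(Q)=H_0+J\Pi(-QJ)(E-\Pi)$. As $P$ is strictly
causal, $\Omega(Q)$ is block unitriangular at the origin and hence always
nonsingular. So the parameterizations are exactly the $\A$-linear maps
from $\A^k$ onto
\[
 \M=\{\Pi Q(E-\Pi)\mid Q \text{ over }\A\}.
\]
Up to an isometry, Mori's is $Q\mapsto\Pi Q(E-\Pi)$. It fixes $\M$
pointwise, so it has $\beta\le1$ and $\alpha\le\gamma^2$.

We will use two analytic results.

\begin{lemma}[Kato {\cite[II, \S\,4.2]{Kato}}]\label{L:Kato}
Let $\Pi$ be a holomorphic idempotent on a convex domain containing $0$,
and put $\Pi_s(z)=\Pi(sz)$. Let $G$ be the value at $s=1$ of the solution
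of $\dot G_s=(\dot\Pi_s\Pi_s-\Pi_s\dot\Pi_s)G_s$ which equals $E$ at
$s=0$. Then $G$ is holomorphic, $G(0)=E$, $\Pi=G\,\Pi(0)G^{-1}$, and
\[
 \log\|G(z)^{\pm1}\|\le2\int_0^1\|\Pi_s(z)\|\,\|\dot\Pi_s(z)\|\,ds .
\]
\end{lemma}

\begin{lemma}[Uchiyama, Wolff]\label{L:Wolff}
Let $a>0$ and let $g,V_1,V_2$ be smooth near the closed unit disc, with
$0\le V_1,V_2\le a$, $|\bar\partial g|^2\le a\Delta V_1$ and
$|\Delta g|\le\Delta V_2$ on the disc. Then there is a polynomial $p$ with
$|g-p|=O(a)$ on the unit circle, where the constant is absolute.
\end{lemma}

This combines two published statements. By Uchiyama's lemma
\cite[Appendix~3]{Nik}, $\Delta V_i\log(1/|z|)\,dA$ is a Carleson measure
of norm $O(a)$. By Wolff's theorem \cite[Theorem~VIII.1.2]{Gar}, if
$|\bar\partial g|^2\log(1/|z|)\,dA$ and
$|\partial\bar\partial g|\log(1/|z|)\,dA$ have Carleson norms $B_1$ and
$B_2$, then $\bar\partial b=\bar\partial g$ has a solution which is
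continuous on the closed disc and is $O(\sqrt{B_1}+B_2)$ on the circle.
One then approximates $g-b$ by a polynomial.

\section{Relationship between Parameterizations and the Grassmannian}
\label{S:Gr}
Let $\I$ be the complex manifold of idempotents of rank $m$ and size
$m+n$, and let $\G\subset\I$ consist of the Hermitian ones. The map
$\Pi\mapsto\ker\Pi$ identifies $\G$ with the Grassmannian of
$n$-dimensional subspaces. Through $(Y,X)\mapsto\tr(YX)$, the dual of the
$r$-dimensional space $\{\Pi Q(E-\Pi)\}$ is the space of matrices $Y$ with
$Y=(E-\Pi)Y\Pi$. Put
\[
 Z=\{(\Pi,[Y])\mid \Pi\in\I,\ O\ne Y=(E-\Pi)Y\Pi\}
   \subset\I\times\mathbb P^{(m+n)^2-1}.
\]
The projection $\pi:Z\to\I$ is a holomorphic bundle with fibre
$\mathbb P^{r-1}$. It is the pull-back of the bundle
$Z_0=\{(W,[Y])\mid\im Y\subset W\subset\ker Y\}$ over the Grassmannian,
and $Z_0$ is a projective manifold of dimension $2r-1$. Let $\omega$ be
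the Fubini-Study form of $[Y]$. Integration along the fibres gives the
closed real $(j,j)$-forms (Segre forms)
\[
 \sigma_j=\pi_*(\omega^{r-1+j}).
\]

We first express the condition number as a pointwise bound on $Z$.

\begin{lemma}\label{L:point}
Let $\Phi(q)=\sum q_iX_i$ be a parameterization for a loop in
$\Sigma(\gamma,\delta)$. If $z\in\DD_1$ and $(\Pi(z),[Y])\in Z$, then
\[
 \frac{|Y|^2}{2\gamma^4\beta^2}\le\sum_i|\tr(YX_i(z))|^2\le2\alpha^2|Y|^2 .
\]
\end{lemma}
\begin{proof}
Splitting a constant $q\in\CC^k$ into real and imaginary parts gives
$|\sum q_iX_i(z)|\le\sqrt2\,\alpha|q|$. This yields the right inequality.

For the left one, write $Y^*=Q'+iQ''$ with real $Q',Q''$, and let
$\beta'>\beta$. The elements $\Pi Q'(E-\Pi)$ and $\Pi Q''(E-\Pi)$ of $\M$
have preimages $q'$ and $q''$ of norms at most $\beta'\gamma^2|Q'|$ and
$\beta'\gamma^2|Q''|$. Then $q=q'(z)+iq''(z)$ satisfies
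$|q|\le\sqrt2\,\beta'\gamma^2|Y|$ and
$\sum q_i\tr(YX_i(z))=\tr(YY^*)=|Y|^2$. Apply the Cauchy-Schwarz
inequality and let $\beta'\to\beta$.
\end{proof}

Next we find a periodic pattern which detects $\sigma_j$. The embedding of
cohomology into an exterior algebra used below is the property which
underlies the scalable spaces of~\cite{BM}.

\begin{lemma}\label{L:torus}
For $1\le j\le r$ there is a smooth $\ZZ^{2j}$-periodic map
$f:\RR^{2j}\to\G$ with $f(0)=\Pi_0$ and
$\int_{[0,1]^{2j}}f^*\sigma_j\ne0$.
\end{lemma}
\begin{proof}
At a general point of $Z_0$ the matrix $Y$ has rank $\min(m,n)$, so that
$W=\im Y$ or $W=\ker Y$. Hence $(W,[Y])\mapsto[Y]$ is injective on an open
set, and the semipositive form $\omega$ is positive definite somewhere on
$Z_0$. For a K\"ahler form $\eta$ on the Grassmannian it follows that
\[
 \int_\G\sigma_j\wedge\eta^{r-j}
 =\int_{Z_0}\omega^{r-1+j}\wedge\pi^*\eta^{r-j}>0 .
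\]
So $\sigma_j$ is nonzero in $H^{2j}(\G;\RR)$.

Let $T=\RR^{2r}/\ZZ^{2r}$. The real cohomology algebra of the compact
symmetric space $\G$ is its algebra of invariant forms. Evaluation at one
point embeds it in $\Lambda^*\RR^{2r}$. The rational cohomology is
generated by the Chern classes of the tautological bundle. At the origin
of the usual matrix chart $U$, their invariant forms are the components of
$\det(E\pm\frac{i}{2\pi}dU^*\wedge dU)$. These have rational coefficients
in the real coordinates of $U/\sqrt{2\pi}$. We thus obtain an injective
homomorphism of graded algebras
\[
 H^*(\G;\QQ)\longrightarrow\Lambda^*\QQ^{2r}=H^*(T;\QQ).
\]
The space $\G$ is simply connected and formal, so its minimal model maps
quasi-isomorphically to $H^*(\G;\QQ)$. Also $\Lambda^*\QQ^{2r}$ is the
minimal model of $T$. A morphism from the minimal model of $\G$ to a model
of $T$ is induced by a map from $T$ to the rationalization $\G_\QQ$
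\cite[\S\S\,12, 17]{FHT}. Hence some map $T\to\G_\QQ$ is injective on
rational cohomology.

The homotopy fibre of $\G\to\G_\QQ$ is connected, and its homotopy groups
$\pi_q$ are abelian torsion groups. Since both spaces are simply
connected, the successive obstructions to lifting our map to $\G$ lie in
the torsion groups $H^{q+1}(T;\pi_q)$. Composing with multiplication by an
integer $s>0$ on $T$ multiplies such an obstruction by $s^{q+1}$, and it
preserves injectivity on rational cohomology. After finitely many such
steps we obtain a map $T\to\G$ which is injective on real cohomology. We
may take it smooth. The pull-back of $\sigma_j$ then has nonzero integral
over some coordinate subtorus of dimension $2j$. Restrict to this
subtorus, and conjugate by a constant unitary matrix to get $f(0)=\Pi_0$.
\end{proof}

\section{Conditioning of Parameterizations}\label{S:Main}
We treat first the two values of $k$ for which we have upper bounds, and
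then prove the lower bound for general $k$.

\subsection{The cases of $mn$ and $2mn$ parameters}
\begin{proposition}\label{P:upper}
For every $\nu$ and every $\gamma\ge1$,
\[
 \K_{mn}(\gamma,\delta)\le(1+1/\delta)^{8\gamma^2},\qquad
 \K_{2mn}(\gamma,\delta)\le c\,\gamma^{c},
\]
where $c$ depends only on $m$ and $n$.
\end{proposition}
\begin{proof}
On $\DD_1$, Cauchy's estimate gives $\|\dot\Pi_s\|\le\gamma/(1+\delta-s)$.
So the matrix $G$ of Lemma~\ref{L:Kato} satisfies
$\|G^{\pm1}\|\le(1+1/\delta)^{2\gamma^2}$ there. It is holomorphic near
$\DD_1$ and has real Taylor coefficients. For a Taylor polynomial $G'$ of
$G$ put
\[
 G''=\Pi G'\Pi(0)+(E-\Pi)G'(E-\Pi(0)).
\]
This matrix is over $\A$, satisfies $\Pi G''=G''\Pi(0)$, and tends to $G$
uniformly on $\DD_1$ as the degree of $G'$ grows. Hence it is eventually
invertible over $\A$. Let $B_1,\dots,B_r$ be an orthonormal basis of the
real space $\{\Pi(0)Q(E-\Pi(0))\}$. Then $X_i=G''B_iG''^{-1}$ is a basis
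of $\M$, and both $\alpha$ and $\beta$ are at most
$\max_{\DD_1}\|G''\|\,\|G''^{-1}\|$. This proves the first bound.

The image of $Z_0$ under $(W,[Y])\mapsto[Y]$ is a projective variety of
dimension at most $2r-1$. So for generic real matrices
$Q_1,\dots,Q_{2r}$ the forms $\tr(YQ_i)$ have no common zero on it. By
duality, the matrices $X_i=\Pi Q_i(E-\Pi)$ span $\{\Pi Q(E-\Pi)\}$ for
every $\Pi\in\I$. Over the real coordinate ring of $\I$ they therefore
define a surjection onto a projective module. This surjection has a right
inverse whose coefficients are fixed real polynomials in the entries of
$\Pi$. Substituting the projection of the loop gives the second bound.
\end{proof}

The blocks of $G''$ and its inverse form a doubly coprime factorization,
so the first bound is obtained with Youla-Ku\v{c}era parameterizations.
The second argument is standard general position. As a mere count of
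generators, $2mn$ also follows from~\cite{AOSS} applied to $\I$.

\subsection{The General Case}
\begin{theorem}\label{T:main}
Let $1\le j\le mn$, $\nu\ge2j$ and $\gamma>1$. There are positive
constants $c,c',\delta_0$, depending only on $m,n,j,\gamma$, with the
following property. For every $\delta\le\delta_0$ there is a loop
$(P,C_0)\in\Sigma(\gamma,\delta)$, with entries of degree at most $c'L^2$,
such that
\[
 \kappa_{mn+j-1}(P)\ge\exp(cL^{1/j}).
\]
\end{theorem}

Only $z_1,\dots,z_{2j}$ will occur in the loop. For each of these
variables put
\[
 t_a=\frac{1+2\delta+iz_a}{1+2\delta-iz_a},\qquad
 w_a=x_a+iy_a=\frac2\pi\log t_a .
\]
The origin corresponds to $w=0$, and $z\mapsto\bar z$ corresponds to
$w\mapsto-\bar w$. If $|z_a|\le1+\delta$, then $t_a$ lies in
\[
 S=\{t\mid\re t\ge0,\ \delta/4\le|t|\le4/\delta\}.
\]
Put $R=L/8$ and $b=(3R,0,\dots,0)$, and let
\[
 B=\{w\mid |x_a-b_a|<R,\ |y_a|<1/2\ \text{ for all } a\}.
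\]
On $B$ we have $|x_a|\le L/2$, and hence
\[
 1-\frac{|z_a|^2}{(1+2\delta)^2}=\frac{4\re t_a}{|1+t_a|^2}
 \ge\frac{\delta^{\pi/4}}{\sqrt2}.
\]
For small $\delta$ this exceeds $4\delta$, so $B$ corresponds to a subset
of the unit polydisc. Fix $f$ as in Lemma~\ref{L:torus}.

\begin{lemma}\label{L:build}
There is a constant $c_0$ such that the following holds for each small
$\varepsilon>0$ and all $\delta\le\delta_0(\varepsilon)$. There is an
idempotent $\Pi$ over $\A$, with entries of degree $O(L^2)$, such that
\begin{itemize}
\item[\textup{(a)}] $\Pi(0)=\Pi_0$;
\item[\textup{(b)}] $\Pi$ has no pole in $\DD_{1+\delta}$, and
$\|\Pi\|\le1+c_0\varepsilon$ there;
\item[\textup{(c)}] $\|\Pi-f(\varepsilon(x-b))\|\le c_0\varepsilon$ on $B$.
\end{itemize}
\end{lemma}
\begin{proof}
We first construct a holomorphic idempotent. Let $\theta$ be a smooth
cut-off function equal to $1$ on $[-1,1]^{2j}$ and supported in
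$(-2,2)^{2j}$. Define
\[
 g(x)=f\bigl(\varepsilon\,\theta((x-b)/R)\,(x-b)\bigr)\quad(x_1\ge0),
 \qquad g(x)=\overline{g(-x)}\quad(x_1<0).
\]
Then $g=\Pi_0$ for $|x_1|\le R$, and $g$ has Lipschitz constant
$O(\varepsilon)$ independently of $R$. The entire function
\[
 F(w)=\pi^{-j}\int_{\RR^{2j}}e^{-\sum(w_a-\xi_a)^2}g(\xi)\,d\xi
\]
satisfies $F(-\bar w)=\overline{F(w)}$. Its kernel has integral $1$ for
every $w$, so $F(w)=g(x)+O(\varepsilon)$ on the tube $\max|y_a|<2$.

Let $\Pi'(w)$ be the Riesz projection of $F(w)$ for the eigenvalues in
$|\lambda-1|<1/2$. It is holomorphic on the tube, has the same symmetry,
and equals $g(x)+O(\varepsilon)$. Conjugate it by the real matrix
\[
 \Pi_0\Pi'(0)+(E-\Pi_0)(E-\Pi'(0))=E+O(\varepsilon).
\]
The result $\Pi^\sharp$ retains these properties and has
$\Pi^\sharp(0)=\Pi_0$. Lemma~\ref{L:Kato} in the variable $w$, together
with Cauchy's estimate, gives $\Pi^\sharp=G\Pi_0G^{-1}$ with $G(0)=E$,
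$G(-\bar w)=\overline{G(w)}$ and
\[
 \|G(w)^{\pm1}\|\le e^{O(|w|)}\qquad(\max|y_a|\le3/2).
\]

We now approximate $G$ by rational functions whose poles cluster
geometrically, in the manner of Newman~\cite{New}. Let $\Gamma$ be the
boundary of $\{|\arg t|\le3\pi/4,\ \delta/8\le|t|\le8/\delta\}$. As a
function of $t$, the matrix $G$ is given on $S^{2j}$ by its Cauchy
integral over $\Gamma^{2j}$, and $\|G^{\pm1}\|\le e^{O(L)}$ on both sets.
Each $\zeta\in\Gamma$ has distance at least $|\zeta|/2$ from $S$, and
$\int_\Gamma|d\zeta|/|\zeta|=O(L)$. Cut $\Gamma$ into $O(L)$ arcs, each
within distance $|\zeta_0|/4$ of one of its points $\zeta_0$. On each arc
replace the Cauchy kernel by
\[
 \sum_{l<M}\frac{(\zeta_0-\zeta)^l}{(\zeta_0-t)^{l+1}}
 =\frac1{\zeta-t}\Bigl(1-\Bigl(\frac{\zeta_0-\zeta}{\zeta_0-t}\Bigr)^M\Bigr).
\]
The relative error is at most $2^{-M}$ for $t\in S$. Doing this in every
variable gives a rational matrix $G'$ in $z$ of degree $O(ML)$. It has no
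pole in $\DD_{1+\delta}$, and $\|G'-G\|\le2^{-M}e^{O(L)}$ there.

Replace $G'(z)$ by $\frac12(G'(z)+\overline{G'(\bar z)})$, and then add a
constant so that $G'(0)=E$. The coefficients become real and the two
estimates persist. If $M$ is a large enough multiple of $L$, then $G'$ is
invertible on $\DD_{1+\delta}$, and $\Pi=G'\Pi_0G'^{-1}$ is within
$\varepsilon$ of $\Pi^\sharp$ there. Since $\|g\|=1$ everywhere and
$g(x)=f(\varepsilon(x-b))$ on $B$, the lemma follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{T:main}]
Fix a small $\varepsilon$ with $1+c_0\varepsilon\le\gamma$, and take $\Pi$
from Lemma~\ref{L:build}. It defines a loop in $\Sigma(\gamma,\delta)$ of
degree $O(L^2)$. Let $\Phi$ be any parameterization for this loop with
$k=r+j-1$ parameters, and put
\[
 \Lambda=1+\log\bigl(2\gamma^2\kappa(\Phi)\bigr).
\]
Set $z_a=0$ for $a>2j$, and regard $\Pi$ and the $X_i$ as holomorphic
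functions on $B$. The constants below do not depend on $\delta$ or $\Phi$.

Let $B'\subset B$ be given by $|x_a-b_a|\le R-1$ and $|y_a|\le1/4$. By
Cauchy's estimate, the first derivatives of $\Pi$ are $O(1)$ within
distance $1/8$ of $B'$. Choose a smooth $\chi(x)$, with derivatives up to
order two bounded independently of $R$, which is $1$ for
$\max|x_a-b_a|\le R-2$ and $0$ for $\max|x_a-b_a|\ge R-1$. Choose a fixed
smooth probability density $\varrho(y)$ supported in $\max|y_a|\le1/4$,
and put $\Theta=\varrho\,dy_1\wedge\dots\wedge dy_{2j}$. This form is
closed. We estimate
\[
 I=\int_B\chi\,\Pi^*\sigma_j\wedge\Theta
\]
in two ways, where $\Pi^*$ denotes pull-back by $\Pi:B\to\I$.

\emph{Step 1: the volume term.}
Let $g(w)=f(\varepsilon(x-b))$. By (c), the Riesz projection of
$(1-s)g+s\Pi$, $0\le s\le1$, is a homotopy from $g$ to $\Pi$ inside a
fixed compact subset of $\I$. Its first derivatives are bounded near $B'$.
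So $\Pi^*\sigma_j-g^*\sigma_j=d\tau$ there, with $\tau$ bounded. By
Stokes' theorem, $d\tau$ contributes $O(R^{2j-1})$ to $I$. Counting
periods of $g$, we get
\begin{equation}\label{E:vol}
 |I|=(2\varepsilon R)^{2j}\Bigl|\int_{[0,1]^{2j}}f^*\sigma_j\Bigr|
     +O(R^{2j-1}).
\end{equation}

\emph{Step 2: two semipositive forms.}
Let $\pi:Z_B\to B$ be the pull-back of $Z$ by $\Pi$. We regard forms on
$B$ also as forms on $Z_B$. By Lemma~\ref{L:point},
\[
 (w,[Y])\longmapsto[\tr(YX_1(w)):\dots:\tr(YX_k(w))]
\]
is a holomorphic map $Z_B\to\mathbb P^{k-1}$. Let $\omega_1$ be the
pull-back of the Fubini-Study form. Then $\omega$ and $\omega_1$ are
closed and semipositive, and
\begin{equation}\label{E:psi}
 \omega_1^k=0,\qquad\omega_1=\omega+dd^c\psi,\qquad|\psi|\le\Lambda .
\end{equation}
Here $\psi$ is $\log(\sum|\tr(YX_i)|^2/|Y|^2)$ minus a suitable constant,
and its bound comes from Lemma~\ref{L:point}.

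\emph{Step 3: local masses.}
Let $\eta$ be the Euclidean K\"ahler form of $B$. If $\varphi$ is a real
$(l,l)$-form on $B$ with bounded coefficients, then $O(1)\eta^l\pm\varphi$
is strongly positive. Hence
\begin{equation}\label{E:pos}
 |\varphi\wedge V|\le O(1)\,\eta^l\wedge V
\end{equation}
for each monomial $V$ in $\omega,\omega_1$ of complementary degree.

Fix a point of $B'$, and let $U_p$ be the ball of radius $2^{-3-p}$ about
it. We claim that for $0\le p\le j-1$ and every monomial $V$ of degree
$r-1+p$ in $\omega,\omega_1$,
\begin{equation}\label{E:mass}
 \int_{\pi^{-1}(U_p)}\eta^{2j-p}\wedge V=O(\Lambda^p).
\end{equation}
For $p=0$ this holds because both forms represent the hyperplane class on
each fibre, so that $V$ has integral $1$ over it.

Let $p\ge1$. By (\ref{E:psi}), $V=\omega^{r-1+p}+dd^c\psi\wedge V'$, where
$V'$ is a sum of boundedly many monomials of degree $r-2+p$. Take a
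cut-off function $\phi\ge0$ of fixed shape, equal to $1$ on $U_p$ and
supported in $U_{p-1}$. The fibres are compact, so we may integrate by
parts. The integral in (\ref{E:mass}) is therefore at most
\[
 \int_B\phi\,\eta^{2j-p}\wedge\Pi^*\sigma_p
 +\int_{Z_B}\psi\,dd^c\phi\wedge\eta^{2j-p}\wedge V' .
\]
The first term is $O(1)$, since $\Pi$ and its first derivatives are
bounded. The second is $\Lambda\cdot O(\Lambda^{p-1})$ by (\ref{E:pos})
and induction. This proves (\ref{E:mass}).

\emph{Step 4: the boundary term.}
Let $\Theta_0$ be the $(j,j)$-component of $\Theta$. It is real, and it is
the only component which contributes to $I$. From $d\Theta=0$ we get
$\bar\partial\Theta_0=-\partial\Theta^{(j-1,j+1)}$, so that
$dd^c\Theta_0=0$. Thus $dd^c(\chi\Theta_0)$ is a bounded
$(j+1,j+1)$-form, supported in the part of $B'$ where
$\max|x_a-b_a|\ge R-2$. This part is covered by $O(R^{2j-1})$ balls
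$U_{j-1}$.

By (\ref{E:psi}), $\omega^k=-dd^c\psi\wedge V$ with
$V=\sum_{l<k}\omega^l\wedge\omega_1^{k-1-l}$. Therefore
\[
 I=\int_{Z_B}\chi\Theta_0\wedge\omega^k
  =-\int_{Z_B}\psi\,dd^c(\chi\Theta_0)\wedge V .
\]
The monomials in $V$ have degree $r-1+(j-1)$. So (\ref{E:pos}) and
(\ref{E:mass}) give
\[
 |I|=O(R^{2j-1}\Lambda^j).
\]

The leading coefficient in (\ref{E:vol}) is nonzero by
Lemma~\ref{L:torus}. Comparing the two estimates, we obtain
$R=O(\Lambda^j)$ for small $\delta$. Since $R=L/8$ and $\Phi$ was
arbitrary, the theorem follows.
\end{proof}

\begin{corollary}
Fix $m$, $n$ and $\gamma>1$.
\begin{itemize}
\item[\textup{(i)}] If $\nu\ge2$, then
$\log\K_{mn}(\gamma,\delta)=\Theta(\log1/\delta)$ as $\delta\to0$.
\item[\textup{(ii)}] If $\nu\ge2mn$, then
$\sup_\delta\K_k(\gamma,\delta)<\infty$ if and only if $k\ge2mn$.
\item[\textup{(iii)}] Let $1\le j\le mn$ and $\nu\ge2j$. There is $c>0$
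such that, for every large $d$, some loop of degree at most $d$ has
$\|\Pi\|\le\gamma$ on $\DD_1$ and
$\kappa_{mn+j-1}(P)\ge\exp(c\,d^{1/(2j)})$.
\end{itemize}
\end{corollary}
\begin{proof}
For (i) and (ii), combine Proposition~\ref{P:upper} with the cases $j=1$
and $j=mn$ of Theorem~\ref{T:main}. For (iii), choose $\delta$ with
$c'L^2=d$.
\end{proof}

\section{Example of Scalar Two-Dimensional Systems}\label{S:Ex}
Let $m=n=1$ and $\nu=2$. Two parameters give a bound independent of
$\delta$. For one parameter, Proposition~\ref{P:upper} gives an exponent
of order $\gamma^2$. We show that the true order is $\log\gamma$.

For a loop in $\Sigma(\gamma,\delta)$, write $P=N/D$ with relatively prime
real polynomials. Near a point of $\DD_{1+\delta}$, the vector $[N\ D]^t$
is a holomorphic multiple of a nonvanishing column of $\Pi$. The
multiplier cannot vanish, because $N$ and $D$ have only finitely many
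common zeros. Hence $\Pi=[N\ D]^t[Y\ X]$, where $X,Y\in\A$ have no pole in
$\DD_{1+\delta}$ and $YN+XD=1$. It follows that $\M$ is generated by
$X_0=[N\ D]^t[D\ {-N}]$. Put
\[
 u=\log|X_0|=\log(|N|^2+|D|^2),
\]
and let $\osc$ denote the maximum minus the minimum over $\TT$. The next
lemma says that $\kappa_1(P)$ measures how nearly a coprime factorization
can be normalized.

\begin{lemma}\label{L:osc}
We have $\log\kappa_1(P)=\inf_p\osc(u-\re p)$, where $p$ runs over the
complex polynomials.
\end{lemma}
\begin{proof}
The parameterizations are $q\mapsto qeX_0$, with $e$ a unit of $\A$. By
the maximum principle, $\alpha=\max_\TT|eX_0|$ and
$\beta\le1/\min_\TT|eX_0|$. Suppose the minimum is attained at $\zeta$,
and hence also at $\bar\zeta$. The real polynomials
\[
 \prod_a\Bigl(\frac{1+\bar\zeta_az_a}2\Bigr)^l
 +\prod_a\Bigl(\frac{1+\zeta_az_a}2\Bigr)^l,\qquad l\to\infty,
\]
peak at these points and show that equality holds for $\beta$. So
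$\log\kappa=\osc(u+\log|e|)$.

The function $\log|e|$ is a uniform limit of real parts of polynomials.
Conversely, since $u(\bar z)=u(z)$, replacing $p$ by
$\frac12(p(z)+\overline{p(\bar z)})$ does not increase $\osc(u-\re p)$.
For real $p$, the Taylor polynomials of $\exp(-p)$ of high degree are
units of $\A$ and converge to it uniformly.
\end{proof}

\begin{theorem}
Let $m=n=1$ and $\nu=2$. There are absolute constants $c_1,c_2,\delta_0>0$
such that, for all $\gamma\ge2$ and $\delta\le\delta_0$,
\[
 \delta^{-c_1\log\gamma}\le\K_1(\gamma,\delta)\le\delta^{-c_2\log\gamma}.
\]
\end{theorem}
\begin{proof}
We begin with the lower bound. Take the loop constructed in
Theorem~\ref{T:main} for $j=1$ and $\gamma=2$. For small $\delta$ it has
$\log\kappa_1(P)\ge cL\ge2\log2$. Split the binomial expansion as
\[
 1=(\Pi_{11}+\Pi_{22})^{2l-1}=\Pi_{11}^lp_1+\Pi_{22}^lp_2 .
\]
The matrix
\[
 \begin{bmatrix}\Pi_{11}^lp_1&\Pi_{12}^lp_2\\
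                \Pi_{21}^lp_1&\Pi_{22}^lp_2\end{bmatrix}
\]
has trace $1$, determinant $0$ and value $\Pi_0$ at the origin. So it is
the projection of a loop with plant $P^l$. On $\DD_{1+\delta}$ we have
$|p_i|\le8^{l-1}$, so its norm is at most $16^l$. For $l=1$ it is $\Pi$
itself. Hence this loop lies in $\Sigma(\gamma,\delta)$ for
$l=\max(1,\lfloor\log_{16}\gamma\rfloor)$. Since
$0\le lu-\log(|N|^{2l}+|D|^{2l})\le l\log2$, Lemma~\ref{L:osc} gives
\[
 \log\kappa_1(P^l)\ge l\,(\log\kappa_1(P)-\log2)\ge clL/2 .
\]

We turn to the upper bound, for an arbitrary loop in
$\Sigma(\gamma,\delta)$. Put $a=2\log\gamma$ and $v=\log(|X|^2+|Y|^2)$.
Both $u$ and $v$ are smooth and plurisubharmonic near $\DD_{1+\delta}$,
and $W=u+v=2\log\|\Pi\|$ takes values in $[0,a]$ on $\DD_{1+\delta}$.
Rescale $z_2$ so that this holds for $|z_2|\le1$, while $\TT$ becomes
$|z_1|=1$, $|z_2|=1/(1+\delta)$.

Let $h(z_1,\cdot)$ be the Poisson integral of $u(z_1,\cdot)$ from
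$|z_2|=1$. Both $u$ and $v$ lie below their Poisson integrals, and the two
gaps add up to at most $a$. So $0\le h-u\le a$. We claim that for each
$|\zeta|<1$ there is a polynomial $p_\zeta$ with
\begin{equation}\label{E:slice}
 (1-|\zeta|^2)\,\partial_2h(z_1,\zeta)=p_\zeta(z_1)+O(a)\qquad(|z_1|=1).
\end{equation}
Put $s=1-|\zeta|^2$. Let $\phi$ be a smooth radial probability density
supported in the disc of radius $s/4$ about $\zeta$, obtained by scaling a
fixed one. Define
\[
 g(z_1)=s\int\phi\,\partial_2u,\qquad V_1(z_1)=\int\phi\,W,\qquad
 V_2(z_1)=s\int|\partial\phi|\,W,
\]
where the integrals are area integrals in $z_2$. By the mean value
property of $\partial_2h$ and one integration by parts, the left side of
(\ref{E:slice}) is $g+O(a)$. Also $0\le V_1,V_2\le O(a)$.

The complex Hessian of $u$ is semipositive and is dominated by that of
$W$. Hence $|u_{2\bar1}|^2\le W_{1\bar1}W_{2\bar2}$ and
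$0\le u_{1\bar1}\le W_{1\bar1}$. Integrating by parts twice gives
$s^2\int\phi\,W_{2\bar2}=O(a)$. Therefore
\[
 |\bar\partial g|^2\le s^2\int\phi\,W_{2\bar2}\int\phi\,W_{1\bar1}
 \le O(a)\,\Delta V_1,\qquad
 |\Delta g|=4s\Bigl|\int\partial\phi\;u_{1\bar1}\Bigr|\le\Delta V_2 .
\]
Now Lemma~\ref{L:Wolff} yields (\ref{E:slice}). The left side of
(\ref{E:slice}) is uniformly continuous in $\zeta$, so we may take
$\zeta\mapsto p_\zeta$ measurable with finitely many values.

Write $h=h(z_1,0)+2\re F$, with $F$ holomorphic in $z_2$ and $F(z_1,0)=0$.
Integrating the weighted Bergman formula for $\partial_2F=\partial_2h$
gives
\[
 F(z_1,z_2)=\int_{|\zeta|<1}
 \frac{z_2(2-\bar\zeta z_2)}{\pi(1-\bar\zeta z_2)^2}\,
 (1-|\zeta|^2)\,\partial_2h(z_1,\zeta)\,dA(\zeta).
\]
For $|z_2|=1/(1+\delta)$, the modulus of the fraction has integral $O(L)$.
Substituting (\ref{E:slice}), we see that on $\TT$ the function $F$ is
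within $O(aL)$ of a function which is polynomial in $z_1$ and holomorphic
in $|z_2|<1$. Moreover $h(z_1,0)$ is a uniform limit, on $|z_1|=1$, of
real parts of polynomials. Hence $u=\re p+O(aL)$ on $\TT$ for some
polynomial $p$, and Lemma~\ref{L:osc} finishes the proof.
\end{proof}

\section{Concluding Remarks and Further Works}
We have seen that part of the redundancy in the parameterization
of~\cite{Mori} is needed for multidimensional systems, even though coprime
factorizations exist. The $(m+n)^2$ parameters can be reduced to $2mn$
with a condition number polynomial in $\gamma$, for fixed $m$ and $n$.
When $\nu\ge2mn$, no further reduction admits a bound in terms of $\gamma$
alone.

Three questions are left open. We have no upper bound matching the
exponent $1/j$ for $2\le j\le mn$. We have not determined the growth of
$\K_{mn+j-1}$ when $2\le\nu<2j$. Finally, the bound $\exp(c\sqrt d)$ for
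Youla-Ku\v{c}era parameterizations of loops of degree $d$ is proved only
as a lower bound.

\end{document}
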